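# Uncertainty Equilibria with Dependent Types and the Chess Billiard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players know that their scalar types lie jointly in a convex planar set. They have no prior, and each weighs her best case against her worst case. We ask which sets guarantee an equilibrium when rewards are continuous and concave and best-response sets are convex. For *ovals*, a class that contains all smooth strictly convex sets, the answer is governed by a circle map, the chess billiard of the set. Approximate equilibria always exist if this map has finite order or no periodic point, and hence on every ellipse. If it has an attracting periodic point, as it does for a generic smooth oval, a single game has no approximate equilibrium for any degrees of optimism. For ovals whose periodic set has finitely many components, including polygonal and analytic ones, we give a necessary and sufficient condition. Exact equilibria exist in all games with unique best responses if and only if the set is a product of intervals.

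## I. Introduction

We consider two players who each know a real parameter, their type, and who know that the pair of types lies in a set $\Omega$. No distribution on $\Omega$ is given. Following Hurwicz [1], a player evaluates an action by a weighted average of its best and worst outcomes, and the weight is her *attitude*. Lee and Walrand [2] defined an uncertainty equilibrium for such players and proposed that attitudes be chosen by comparing the resulting equilibria. This alternative to Bayesian analysis requires the equilibria to exist. Their existence theorem takes $\Omega$ to be a rectangle, so that a player's type says nothing about her opponent's. That excludes firms with related costs, sensors that observe a common quantity, and the ellipses used in robust optimization.

For finitely many types, existence was proved by Aghassi and Bertsimas [3] for worst-case players and by Hyafil and Boutilier [4] for minimax regret. The latter allow an arbitrary set of type profiles. They ask for a characterization of existence with continuous types, and expect it to resemble the Bayesian one. In the Bayesian theory, Milgrom and Weber [5] show that a prior with a density suffices. Simon [6], Hellman [7], and Simon and Tomkowicz [8] construct games with singular priors in which measurable equilibria, or even approximate ones, are absent. Hellman and Levy [9] relate such failures to the common knowledge relation.

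We show that the non-probabilistic answer is of a different kind. Move along the boundary of $\Omega$ by vertical and horizontal chords in turn. The resulting circle map was studied by John [10] for the wave equation. It is now called the chess billiard [11], and its attractors govern internal waves [12]. We prove that, for the ovals defined below, it also governs the existence of approximate equilibria. Existence holds on every ellipse, yet arbitrarily small smooth perturbations of the ellipse destroy it. The failure has nothing to do with measurability, and no choice of attitudes repairs it.

Section II defines the model and the chess billiard. Section III gives examples. Section IV states the existence criterion. Section V shows that choosing attitudes does not restore existence. Section VI concludes. The proofs are in the appendix.

## II. Uncertainty Equilibrium

### A. Dependent Types

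Let $\Omega\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $\Theta_1,\Theta_2$ be its projections. Write $j=3-i$. Type $\theta\in\Theta_i$ knows that her opponent's type lies in the corresponding section of $\Omega$,
$$P(\theta)=[\ell(\theta),h(\theta)]\subset\Theta_j .$$
We call $P(\theta)$ her *window*, and we call the continuous functions $\ell,h$ the *endpoint maps*.

**Definition 1 (Game on $\Omega$).** Player $i$ has a compact convex action set $X_i$ in a Euclidean space and a continuous reward $u_i(x_i,x_j,\theta_i,\theta_j)$ that is concave in $x_i$. Values are *private* if $u_i$ does not depend on $\theta_j$. Given an attitude $\pi_i\in[0,1]$ and a nonempty compact set $Y\subset X_j\times\Theta_j$, she maximizes
$$f_i(x_i,Y,\theta_i)=\pi_i\max_{(x_j,\theta_j)\in Y}u_i+(1-\pi_i)\min_{(x_j,\theta_j)\in Y}u_i .$$
The game with these attitudes is *regular* if the set of maximizers is convex for all $i,Y,\theta_i$. It is *single-valued* if that set is always a point.

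Regularity relaxes the single-valuedness assumed in [2, Theorem 5]. Every game is regular for pessimists ($\pi_i=0$). A private-value game whose rewards decrease in a scalar action of the opponent is regular for all attitudes.

**Definition 2 (Uncertainty Equilibrium).** A strategy is any function $\sigma_i:\Theta_i\to X_i$. Let $Y_i(\theta)$ be the closure of $\{(\sigma_j(t),t):t\in P(\theta)\}$. The pair $(\sigma_1,\sigma_2)$ is an *$\varepsilon$-equilibrium* if $\sigma_i(\theta)$ maximizes $f_i(\cdot,Y_i(\theta),\theta)$ to within $\varepsilon$, for every $i$ and $\theta$. It is *exact* if $\varepsilon=0$.

For a single-valued private-value game on a rectangle, the ranges of an exact equilibrium form an uncertainty equilibrium in the sense of [2].

**Definition 3 (Solvable Set).** The set $\Omega$ is *solvable* if every regular game on it has an $\varepsilon$-equilibrium for every $\varepsilon>0$.

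### B. The Chess Billiard

We call $\Omega$ an *oval* if it touches each side of $\Theta_1\times\Theta_2$ at exactly one point and none of these four points is a corner. The four points are its *tips*.

**Definition 4 (Chess Billiard).** On the boundary of an oval, let $\gamma_1$ exchange the ends of each vertical chord and let $\gamma_2$ exchange the ends of each horizontal chord. The chess billiard is $T=\gamma_2\gamma_1$.

The map $T$ is an orientation-preserving circle homeomorphism. Its periodic points, if there are any, have a common period $q$ [13, Chapter 11]. An orbit describes a chain of types, each of which the preceding one regards as just barely possible.

**Definition 5 (Transparent Point).** A periodic point is *transparent* if it is not a tip and $T^q$ moves all other nearby points in the same direction around the boundary.

Thus orbits approach a transparent point on one side and leave it on the other.

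## III. Examples

The conclusions in this section follow from Theorems 1 and 4 and from Lemma 1 in the appendix.

**Example 1 (Ellipses).** An affine map sends an ellipse to a disc and turns $\gamma_1,\gamma_2$ into reflections. So $T$ is conjugate to a rotation, and it has finite order or no periodic point. Every ellipse is solvable.

**Example 2 (Bounded errors).** A convex polygon with rational vertices and sides of slope $0$, $\pm1$ or $\infty$ is solvable, because Lemma 1 applies to fine uniform grids. This covers $\{\theta\in[0,1]^2:|\theta_1-\theta_2|\le r\}$ for rational $r>0$.

**Example 3 (Tilting one side).** For $k>0$, let
$$\Omega_k=\{|\theta_1+\theta_2|\le2,\quad \theta_2-\theta_1\le2,\quad \theta_2+1\ge k(\theta_1-1)\}.$$
The points $(\pm1,\pm1)$ form a closed path of chords. Near it, the successive types are
$$1+x,\quad 1-x,\quad -1-x,\quad -1+x,\quad 1+x/k .$$
If $k=1$, the set is a diamond and $T^2$ is the identity. If $k\ne1$, the closed path attracts in one of its two directions. Hence $\Omega_k$ is solvable exactly when $k=1$.

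## IV. Existence of Uncertainty Equilibrium and its Relation to the Chess Billiard

The first theorem makes no smoothness assumption.

**Theorem 1 (Existence).** *Let $\Omega$ be an oval, and assume one of the following:*

*(a) some positive power of $T$ is the identity;*

*(b) every periodic point of $T$ is transparent, which includes the case where there is none.*

*Then $\Omega$ is solvable, and the $\varepsilon$-equilibria can be taken to be step functions.*

The proof approximates $\Omega$ by sets on which the game reduces to a finite one. Their approximate equilibria need only a bounded number of steps, and condition (b) allows these steps to be moved back to $\Omega$.

**Theorem 2 (Characterization).** *Let $\Omega$ be an oval whose set of periodic points has finitely many components. Then $\Omega$ is solvable if and only if (a) or (b) holds. If both fail, then for each $\bar\pi\in[0,1)$ there are a private-value game and an $\varepsilon>0$ such that, for all attitudes in $[0,\bar\pi]^2$, the game is single-valued and has no $\varepsilon$-equilibrium.*

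The finiteness assumption holds for semialgebraic ovals, including polygonal ones, because the fixed set of $T^q$ is then semialgebraic. It also holds when the boundary is a regular analytic curve, because $T$ is then analytic.

A minimax-regret player [4] is a pessimist with reward $u_i-\max_{x_i}u_i$. The same criterion applies to such players.

**Corollary 1 (Minimax Regret).** *For an oval as in Theorem 2, every game has minimax-regret $\varepsilon$-equilibria for all $\varepsilon>0$ if and only if (a) or (b) holds.*

Approximation cannot be avoided in Theorem 1. The next result applies to every $\Omega$ of Section II-A.

**Theorem 3 (Exact Equilibrium).** *Every single-valued game on $\Omega$ has an exact equilibrium if and only if $\Omega=\Theta_1\times\Theta_2$.*

The counterexamples for Theorems 2 and 3 use vector actions.

## V. No Choice of Attitudes Restores Existence

One might hope that players who choose their attitudes could avoid those for which there is no equilibrium. This fails even for scalar actions and private values, the class studied in [2]. Call a periodic point *attracting* if all nearby points converge to it under $T^q$ while staying near it.

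**Theorem 4.** *Suppose that the chess billiard of an oval has an attracting periodic point. Then there are a game with private values and scalar actions, and an $\varepsilon>0$, such that no $\varepsilon$-equilibrium exists for any attitudes in $[0,1]$, even attitudes that depend on the type. The game is single-valued for attitudes in $\{0,1\}^2$.*

*Among ovals with $C^r$ boundary of positive curvature, $2\le r\le\infty$, the hypothesis holds on an open dense set.*

The same game has a Bayesian equilibrium for every prior with a density on $\Omega$ [5].

The attracting orbit supplies an infinite chain of types along which a signal is amplified. Types at the start of the chain see all of it, and they send the signal exactly when it fails to appear. The mechanism resembles Restall's paradox in infinitely valued logic [14]. The added difficulty is that the closed orbit can sustain a signal by itself, so the construction detects a signal only while it is growing.

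## VI. Conclusions

Without a prior, existence of equilibrium depends on the dynamics of the boundary of the uncertainty set. For two players with scalar types, we determined this dependence completely for polygonal and analytic ovals. We did not prove the converse of Theorem 1 when the periodic set has infinitely many components. Approximate existence is also left unclassified for convex sets that are not ovals, and for more players or vector types.

## Appendix

### A. The Boundary Graph

Let $\Omega$ be an oval. One coordinate of a tip is an *end type*, meaning an endpoint of $\Theta_i$. We call the other coordinate a *turning type*. Each endpoint map is strictly monotone on either side of one turning type.

Let $\Gamma$ be the graph on $\Theta_1\sqcup\Theta_2$ in which each boundary point is an edge joining its two coordinates. The neighbors of $\theta$ are $\ell(\theta)$ and $h(\theta)$. End types have degree one, and all other types have degree two.

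The edges of a component form an orbit of the group generated by $\gamma_1,\gamma_2$. Since $\gamma_iT\gamma_i=T^{-1}$, a component is finite exactly when its edges are periodic. A component is therefore a two-sided infinite path, a ray from an end type, a cycle, or a finite path between end types. We use three facts.

- **(F1)** At an edge $vv'$ that is not a tip, the corresponding endpoint maps near $v$ and $v'$ are inverse homeomorphisms. Composing them around a cycle gives an increasing *return map*, which represents $T^{\pm q}$.
- **(F2)** At a tip $vv'$ with end type $v$, the maps $\ell,h$ send a one-sided neighborhood of $v$ homeomorphically onto the two halves of a neighborhood of $v'$. The endpoint map at $v'$ inverts both.
- **(F3)** Suppose a periodic point lies on a component containing a tip. Then it is fixed by an orientation-reversing map that conjugates $T^q$ to $T^{-q}$. So it is not an endpoint of a nondegenerate component of the periodic set. If it is isolated, $T^q$ moves both of its sides in the same direction.

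### B. Proof of Theorem 1

**Step 1: Continuous responses.** Fix $\varepsilon>0$. The nonempty compact subsets of $X_j\times\Theta_j$ form a compact space in the Hausdorff metric. The maximizers of $f_i$ form an upper semicontinuous correspondence of $(Y,\theta)$ with convex values. By Cellina's theorem [15, Section 1.12], there are continuous $X_i$-valued functions whose graphs lie in any given neighborhood of its graph. As $f_i$ is uniformly continuous, we obtain a continuous $R_i(Y,\theta)$ that is always $\varepsilon/2$-optimal.

Call $\sigma$ a *$\delta$-solution* if $|\sigma_i(\theta)-R_i(Y_i(\theta),\theta)|\le\delta$ for all $i,\theta$. It suffices to find step $\delta$-solutions for every $\delta>0$. This notion, and the next lemma, also apply to nonconvex sets with interval windows.

A finite set of types containing the end types divides the type intervals into *cells*: its points and the open intervals between them. The partition is *stable* if each endpoint map sends each cell into a single cell. This is a form of the familiar bisimulation condition.

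**Lemma 1.** *If there are stable partitions of arbitrarily small mesh, then step $\delta$-solutions exist for all $\delta>0$.*

*Proof.* The windows of all types in a cell $c$ meet the same family $D(c)$ of cells. Choose $\theta_c\in c$. Brouwer's theorem solves the finite system
$$x_c=R_i\big(\{(x_d,\theta_d):d\in D(c)\},\theta_c\big).$$
Let every type in $c$ play $x_c$. Her set $Y_i(\theta)$ is within the mesh of the finite set above. Uniform continuity of $R_i$ gives the claim. ∎

Under (a), the group generated by $\gamma_1,\gamma_2$ is finite. Take a fine finite invariant subset of the boundary that contains the tips. Its projections are closed under adjacency in $\Gamma$. An endpoint map therefore sends these points to these points and, by continuity, each open cell into an open cell. Lemma 1 applies.

From now on assume (b). There are finitely many periodic points, and every finite component of $\Gamma$ is a cycle.

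**Step 2: Approximating sets.** Choose finite sets $Z_i\subset\Theta_i$, avoiding the cycles, whose windows cover $\Theta_j$. This is possible by compactness. Indeed, an interior type is interior to the windows of an open set of types, and the window of a turning type is a relative neighborhood of the adjacent end type.

Let $E_n$ be increasing finite sets of nonperiodic boundary points with dense union. Require them to contain the tips and the ends of the chords over $Z_1$ and $Z_2$. The projections of $E_n$ divide the type intervals into open intervals $I$. We claim that these intervals can be given positive integer lengths such that each arc of $\partial\Omega\setminus E_n$ has two projections of equal total length.

Stiemke's lemma [16] states that either $A\mu=0$ has a strictly positive solution, or there is a $\xi$ with $A^{\mathsf T}\xi\ge0$ and $A^{\mathsf T}\xi\ne0$. Our system has integer coefficients, so the first alternative gives the claim. In the second, $\xi$ is a function that is constant on each arc. Outside a finite set it satisfies
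$$\xi+\xi\circ\gamma_1\ge0\ge\xi+\xi\circ\gamma_2 ,$$
and one of these inequalities is strict on an open arc. Hence $\xi\circ T\le\xi$, strictly on an open arc. We discard the countably many points in the group orbits of $E_n$ and consider two cases.

- If there is no periodic point, every forward and backward orbit accumulates on the same infinite minimal set [13, Section 11.2]. Near a point of that set outside $E_n$, the function $\xi$ is constant. The monotone sequence $\xi(T^kp)$, $k\in\mathbb Z$, is then constant for every $p$ not discarded. This is a contradiction.
- Otherwise, $T^q$ moves all nonperiodic points in the same direction. List the periodic points $p_1,\dots,p_s$ cyclically in that direction. Since $\xi$ is constant near each of them, $\xi(p_{k+1})\le\xi(p_k)$ for all $k$ modulo $s$, with one strict inequality. This is again a contradiction.

The claim follows. Let $\psi_i:\Theta_i\to[0,\infty)$ be the increasing piecewise linear coordinates, starting at $0$, that realize these lengths. Replace each arc by the curve with the same ends that is straight in these coordinates. The resulting set $\Omega_n$ is, in these coordinates, a rectangle with integer vertices and sides of slope $\pm1$. It has stable partitions of arbitrarily small mesh.

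The set $\Omega_n$ has the same tips as $\Omega$ and the same windows over $Z_i$. Its endpoint maps $e^n$ have the same intervals of strict monotonicity as the corresponding maps $e$ of $\Omega$. They converge uniformly to $e$, since both boundaries pass through $E_n$. We write $P^n$ for its windows.

**Step 3: A bounded number of steps.** Fix $\eta>0$ and take an $\eta$-solution on $\Omega_n$. Cover $X_j\times\Theta_j$ by finitely many sets $C$ of diameter at most $\eta$, independently of $n$. For each $C$, consider
$$\bigcup\{P^n(t):(\sigma_j(t),t)\in C\}\subset\Theta_i .$$
This is the set of types who regard some point of $C$ as possible. It is a union of intervals that each meet $Z_i$, so it has at most $|Z_i|$ components.

Let $B_n$ consist of the endpoints of all these components, an $\eta$-grid, and the end and turning types. Its size is bounded independently of $n$. On a cell of $B_n$, both $\theta$ and $Y_i(\theta)$ vary by at most $\eta$. So the oscillation of $\sigma_i$ on the cell tends to zero with $\eta$, uniformly in $n$. Replace $\sigma_i$ on each cell by one of its values. If $\eta$ is small enough, this gives a $\delta/2$-solution $\sigma^n$ on every $\Omega_n$ that is constant on the cells of $B_n$.

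**Step 4: Moving the steps.** Along a subsequence, we construct increasing homeomorphisms $H$ of the type intervals, depending on $n$, that tend uniformly to the identity and satisfy
$$H(e^n(b))=e(H(b))\qquad(b\in B_n,\ e\in\{\ell,h\}).\tag{1}$$

Pass to a subsequence along which $|B_n|$ is constant and the points of $B_n$ converge. Take their limits and the neighbors of these limits in $\Gamma$. Enlarge this set to a finite set $L$ whose intersection with each component is connected. Include the initial vertex of each ray that $L$ meets, and all of each cycle that it meets.

Near each $v\in L$ we define, for large $n$, a strictly increasing map $H_v$ with two properties. First, $H_v(\theta_n)\to v$ whenever $\theta_n\to v$. Second,
$$H_{v'}\circ e^n=e\circ H_v\quad\text{near }v,\qquad\text{whenever }v'=e(v)\in L.\tag{2}$$
At an edge that is not a tip, (2) determines $H_{v'}$ from $H_v$. By (F1), it then also holds in the reverse direction.

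- On a two-sided path, start with the identity at one vertex and propagate by (2).
- On a ray, start with the identity at the end type. By (F2), relation (2) defines the next map on two half-neighborhoods. Both pieces fix the turning type, and the reverse relation holds. Then propagate as before.
- On a cycle through $v$, the propagated maps must close up. Orient the cycle so that its return map satisfies $w(\theta)>\theta$ for $\theta\neq v$ near $v$. On a fixed neighborhood of $v$, the return map $w_n$ of $\Omega_n$ is a translation by some $d_n$ in the coordinate $\psi$. Since $w_n\to w$, we have $d_n>0$ for large $n$. Choose an increasing homeomorphism $Q$ from $[0,\infty)$ onto a short interval $[v_-,v)$ with $Q(x+1)=w(Q(x))$. Put
$$H_v(\theta)=Q\big(n+\psi(\theta)/d_n\big).$$
Then $H_v\circ w_n=w\circ H_v$, which is the closing condition, and the values of $H_v$ tend to $v$.

For large $n$, these maps define a strictly increasing map on the finite set $B_n\cup\ell^n(B_n)\cup h^n(B_n)$. It fixes the end types, and its displacement tends to zero. Linear interpolation gives $H$.

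**Step 5: Conclusion.** Let $d=(b,b')$ be an open cell of $B_n$. The endpoint maps are strictly monotone on $d$. Hence the types whose $\Omega_n$-windows meet $d$ form the interval
$$\big(\min\{\ell^n(b),\ell^n(b')\},\ \max\{h^n(b),h^n(b')\}\big).$$
For a one-point cell $\{b\}$ they form $P^n(b)$. Since $H$ fixes the turning types, the same formulas apply to $H(d)$ in $\Omega$. By (1), $P^n(\theta)$ meets a cell $d$ if and only if $P(H\theta)$ meets $H(d)$.

When these two intersections are nonempty, they are intervals whose endpoints are uniformly close. So the set $Y_i(H\theta)$ for $\sigma^n\circ H^{-1}$ on $\Omega$ is uniformly close to the set $Y_i(\theta)$ for $\sigma^n$ on $\Omega_n$. For large $n$, the step profile $\sigma^n\circ H^{-1}$ is a $\delta$-solution on $\Omega$. ∎

### C. Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, we exhibit a system of equations with no approximate solution and realize it as a game. We use the following notation.

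- $[x]=\max\{-1,\min\{1,x\}\}$ and $G(x)=[2x]$.
- $\varphi:\mathbb R\to[0,1]$ is continuous, equals $1$ on $[0.3,0.7]$, and vanishes outside $(0.2,0.8)$.
- $\Lambda_{s,t}(\tau)$ equals $-1$ for $\tau\le s$, equals $1$ for $\tau\ge t$, and is linear in between.

**Lemma 2.** *Let $a<0\le b$. Let $w:[a,b]\to[a,b]$ be continuous and strictly increasing, with $w(\tau)>\tau$ on $[a,0)$ and $w(\tau)\le\tau$ on $[0,b]$. Let $\lambda$ be a function on $[a,w(a)]$ that takes the value $1/2$. Let $\chi:[a,b]\to[0,1]$ equal $1$ on $[a,0]$. Then no nondecreasing $z:[a,b]\to[-1,1]$ satisfies, with errors at most $0.01$,*
$$z\approx\min\{\lambda,y\}\quad\text{on }[a,w(a)],\tag{3}$$
$$z\circ w\approx\max\{G\circ z,y\}\quad\text{on }[a,b],\tag{4}$$
*where $y=1-2\sup_\tau\chi(\tau)\varphi(z(\tau))$.*

*Proof.* On $[0,b]$ we have $z\ge z\circ w\ge G\circ z-0.01$, so $z$ avoids $(0.2,0.8)$ there. Hence $y=1-2D$, where $D=\sup_{[a,0)}\varphi\circ z$.

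If $y\ge1/2$, then (3) gives a value of $z$ near $1/2$, so $D=1$ and $y=-1$. Therefore $y<1/2$ and $D>0$. Choose $\tau\in[a,0)$ with $z(\tau)\in(0.2,0.8)$.

If $z(\tau)<0.3$, then (4) gives $z(w(\tau))\in(0.39,0.61)$. If $z(\tau)>0.7$, then (3) gives $\tau>w(a)$, and (4) gives $z(w^{-1}(\tau))\in(0.34,0.41)$. In every case $z$ takes a value in $[0.3,0.7]$ on $[a,0)$. Thus $D=1$ and $y=-1$.

Now (3) gives $z\le-0.99$ on $[a,w(a)]$. By (4), the same bound holds on all iterated images of this interval under $w$. These intervals cover $[a,0)$, so $D=0$, a contradiction. ∎

**Realizing equations as games.** For a bounded function $g$ on one type interval, define $Mg(\theta)=\sup_{P(\theta)}g$ on the other. Let $\Phi$ be a map from the set of functions $z:\Theta_i\to[-1,1]$ to itself. Call it a *circuit* if it is given by a finite expression built from $M$ and from pointwise operations $F(\theta,g_1(\theta),\dots,g_s(\theta))$ with $F$ continuous, in which every occurrence of $z$ lies inside some $M$. A circuit is uniformly continuous in the supremum norm.

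**Lemma 3.** *For each circuit $\Phi$ and each $\bar\pi<1$, there is a private-value game that is single-valued for all attitudes at most $\bar\pi$ and has the following property. Each $\varepsilon$-equilibrium yields a $z$ in the range of $\Phi$ with $\|z-\Phi z\|\le\omega(\varepsilon)$. Here $\omega$ does not depend on the attitudes, $\omega(0)=0$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Let $g_1,\dots,g_d$ be the results of the operations $M$, in order of evaluation. The output has the form $F_0(\theta,g)$. Substituting this expression for $z$ gives a system $g_k=MF_k(\theta,g)$, where $F_k$ involves only functions on the opposite type interval. After truncation, $F_0$ takes values in $[-1,1]$ and the other $F_k$ take values in some $[-C,C]$.

A player's action consists of a report $\hat\theta_i\in\Theta_i$ and a coordinate $x_k\in[-C,C]$ for each $g_k$ on her interval. Her reward is
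$$-|\hat\theta_i-\theta_i|-\sum_kx_k-K\max_k(F_k-x_k)^+,\tag{5}$$
where $F_k$ is evaluated at the opponent's report and coordinates, and $(1-\bar\pi)K\ge2d$.

Put $x_k^*=\max_YF_k$ and $\eta=\max_k(x_k^*-x_k)^+$. The loss relative to the action $(\theta_i,x^*)$ is at least
$$|\hat\theta_i-\theta_i|+\sum_k(x_k-x_k^*)+2d\eta\ \ge\ |\hat\theta_i-\theta_i|+\sum_k|x_k-x_k^*| .$$
So the game is single-valued, and an $\varepsilon$-equilibrium solves the system up to errors that vanish with $\varepsilon$.

Let $z'$ be $F_0$ evaluated at the true type and the equilibrium coordinates. By induction on $k$, coordinate $k$ is uniformly close to the function $g_k$ computed from $z'$. Hence $z'$ is close to $\Phi z'$. Take $z=\Phi z'$. ∎

Two operations are available inside a circuit.

*Taking a supremum.* Suppose that $N$ lies in a single window and that $g\ge0$ vanishes outside $N$. Then
$$MMg=\sup g\quad\text{on }N.\tag{6}$$
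Every interior type has such a neighborhood $N$, and so does every end type of an oval.

*Carrying a monotone function across an edge.* Let $v$ be an interior type and let $v'=e(v)$ be an end of its window. Take a small interval neighborhood $N'$ of $v'$, away from the other end. Let $\kappa$ be a continuous function with values in $[-C,C]$ that equals $C$ near $v'$ and $-C$ outside $N'$. For $|g|\le C$, put
$$M^+g=M\min\{g,\kappa\},\qquad M^-g=-M^+(-g).$$
If $g$ is nondecreasing on $N'$ in the direction that leaves the window, then $M^+g=g\circ e$ near $v$. If it is nonincreasing in that direction, then $M^-g=g\circ e$ near $v$. For arbitrary $g$, each output is a monotone function of $e(\theta)$ near $v$, in a direction that does not depend on $g$.

**Locating the obstruction.** Suppose that (a) and (b) fail. If the periodic set has a nondegenerate component, take an endpoint of that component. Otherwise all periodic points are isolated. Then either one of them is attracting or repelling, or one of them is a tip. By (F3), the selected point lies on a cycle unless it is a tip. We obtain a type $c$, an affine coordinate $\tau$ vanishing at $c$, and a map $w$ with $w(\tau)>\tau$ for small $\tau<0$, in one of two cases.

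- **Case I.** The type $c$ lies on a cycle, $w$ is its return map in a suitable direction, and $w(\tau)\le\tau$ for small $\tau\ge0$.
- **Case II.** The type $c=v_0$ is an end of a finite path $v_0,\dots,v_s$ with $s\ge2$, and $\tau\le0$ on its type interval. Following the two sides of the path gives two homeomorphisms $\alpha_\pm$ from a one-sided neighborhood of $v_s$ to one-sided neighborhoods of $c$. The map $\alpha_+\alpha_-^{-1}$ represents a nonzero power of $T^q$ on one side of the tip, so it has no fixed point near $c$ other than $c$. Let $w$ be this map or its inverse, whichever moves points toward $c$.

In both cases we build an expression $\Psi$ such that, on a fixed neighborhood $N$ of $c$,
$$\Psi z\text{ is nondecreasing for every }z,\qquad \Psi z=z\circ w^{-1}\text{ for nondecreasing }z.\tag{7}$$

In Case I, carry $z$ around the cycle with $M^\pm$. The last operation gives the first property.

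In Case II, carrying $z$ to $v_1$ gives a function that is *peaked* at $v_1$: it is nondecreasing on the left and nonincreasing on the right. A function $g$ peaked at $v_k$ can be carried to an interior type $v_{k+1}$ as follows. We have $M^+g=g^*\circ e$, where $g^*$ equals $g$ on the side of $v_k$ that lies in $P(v_{k+1})$ and equals $g(v_k)$ on the other side. This function is monotone, so carrying it back recovers $g^*$ near $v_k$. The difference $g^*-g$ is also monotone. Carry it forward and subtract it from $g^*\circ e$ to obtain $g\circ e$.

At $v_s$, take the infimum over the window. For a peaked function, this is the smaller of the two endpoint values. The result is $\min\{z\circ\alpha_+,z\circ\alpha_-\}$, which is nondecreasing toward $v_s$. Repeating the procedure in the opposite direction gives
$$\min\{z,\ z\circ w,\ z\circ w^{-1}\}=z\circ w^{-1}.$$
The last operation is an infimum over windows that shrink as $\tau$ increases. Its output is therefore nondecreasing for every input. This proves (7).

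**The circuit.** Shrink $N$ so that (6) applies. Choose $a<0$ close to $0$. Choose $b>0$ close to $0$ in Case I, and $b=0$ in Case II. Let $\chi$ be a continuous function with values in $[0,1]$ that equals $1$ on $[a,0]$ and vanishes outside $N$ and for $\tau>b$. Define
$$y=1-2MM(\chi\cdot\varphi\circ z),$$
$$\Phi z=\max\Big\{\Lambda_{b,2b},\ \min\big\{\Lambda_{a,w(a)},\ \max\{G\circ\Psi z,\ y\}\big\}\Big\},$$
omitting $\Lambda_{b,2b}$ in Case II.

By (6) and (7), every $z$ in the range of $\Phi$ is nondecreasing and equals $-1$ for $\tau\le a$. For such a $z$, the inequality $\|z-\Phi z\|\le0.01$ implies (3) and (4) with $\lambda=\Lambda_{a,w(a)}$. Lemma 2 excludes this, and Lemma 3 gives the required game. ∎

### D. Proof of Corollary 1

The reward $u_i-\max_{x_i}u_i$ is continuous and concave in $x_i$, so Theorem 1 gives sufficiency.

For necessity, use the game (5). The regret against a given action of the opponent is
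$$|\hat\theta_i-\theta_i|+\sum_k(x_k-F_k)+K\max_k(F_k-x_k)^+ .$$
The maximal regret is at most $2Cd$ at $(\theta_i,x^*)$, and it is at least $(K-d)\eta$ at any action. Correcting the report, or lowering a coordinate $x_k>x_k^*$ to $x_k^*$, reduces every regret by the size of the change. So every coordinate of an $\varepsilon$-optimal action is within $\varepsilon+(2Cd+\varepsilon)/(K-d)$ of the corresponding coordinate of $(\theta_i,x^*)$. For large $K$ and small $\varepsilon$, the proof of Theorem 2 applies. ∎

### E. Proof of Theorem 3

In a single-valued game, the best response $R_i(Y,\theta)$ is uniformly continuous. On a product set, the map that sends $\sigma_j$ to $R_i(\operatorname{graph}\sigma_j,\cdot)$ is continuous on the continuous strategies and has equicontinuous range. Schauder's theorem gives an exact equilibrium.

If $\Omega$ is not the product, some boundary point has two interior coordinates. Near it the boundary is a strictly monotone graph, so (F1) holds at this edge. Carry a function across the edge and back. This gives an expression $\Psi$ that satisfies (7) with $w$ equal to the identity, on a neighborhood $N$ where (6) also applies.

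Choose an affine coordinate $\tau$ with $[-3,3]\subset N$. Let $\chi$ be a continuous function with values in $[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $N$. Put $\varphi_\pm(x)=(1-|2x\mp1|)^+$ and
$$y=1-\min_\pm MM(\chi\cdot\varphi_\pm\circ z),\qquad \Phi z=\big[(1-y)[\Psi z]+\tau\big].$$
Each $\Phi z$ is nondecreasing and equals $\operatorname{sgn}\tau$ for $|\tau|\ge2$. A fixed point therefore satisfies $z=[(1-y)z+\tau]$ on $N$, where $y\in[0,1]$ is constant.

If $y>0$, this equation forces $z=[\tau/y]$. Then $z$ takes both values $\pm1/2$, so $y=0$. If $y=0$, it forces $z=\operatorname{sgn}\tau$ for $\tau\ne0$. At most one of $\varphi_\pm$ is positive at $z(0)$, so $y=1$.

Thus $\Phi$ has no fixed point. Lemma 3 gives a single-valued game with no exact equilibrium. ∎

### F. Proof of Theorem 4

**Step 1: A reward that works for every attitude.** For $x,v\in[0,m]$, let
$$U(x,v)=\min\{2v-x,\ x-K(v-x)\}.$$
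Suppose a player has this reward and that $v$ ranges over a compact set with maximum $\bar v$. At $x=\bar v$, her best outcome is $\bar v$ and her worst is at least $\bar v-2m$. At $x=\bar v+t$ with $t>0$, every outcome is lower by $t$. At $x=\bar v-t$, the best outcome is at most $\bar v-t$ and the worst is at most $\bar v-t-Kt$. So, for every attitude, an $\varepsilon$-optimal action satisfies
$$|x-\bar v|\le\max\{\varepsilon,2m/K\}.\tag{8}$$

An optimist has the unique maximizer $\bar v$. A pessimist maximizes the minimum of one increasing and one decreasing linear function, so her maximizer is also unique. The reward $U(m-x,m-v)$ has the same properties with the minimum of the set in place of $\bar v$.

**Step 2: Zones.** By (F3), the attracting point lies on a cycle $v_0,\dots,v_{m-1}$ with $m\ge4$. Let $v_0$ be the smallest type of player 1 on it. Orient the cycle so that the return map $w$ attracts.

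Put $\tau=v_0-\theta$ and $N_0=\{|\tau|\le\rho\}$, with $\rho$ small. Transport this interval and its coordinate along the cycle, obtaining disjoint zones $N_k$ around the $v_k$. For $k\ge1$, the window of type $\tau\in N_k$ meets $N_{k-1}$ in $\{\tau'\le\tau\}$ or in $\{\tau'\ge\tau\}$. Call $N_k$ a *sup zone* in the first case and an *inf zone* in the second.

Since $v_0$ is the lower end of both $P(v_1)$ and $P(v_{m-1})$, the zone $N_1$ is a sup zone, and the window of $\tau\in N_0$ meets $N_{m-1}$ in $\{\tau':w(\tau')\ge\tau\}$. We count $N_0$ as an inf zone.

Both action sets are $[0,m]$. Assign the segment $[2n-2,2n]$ to a player's $n$-th zone from the left. Identify the segment of $N_k$ with $[-1,1]$ by the isometry that has the orientation of $\tau$. Extend this identification by constants to a map $d_k:[0,m]\to[-1,1]$.

**Step 3: The game.** Choose $-\rho<a<a'<w(a)<0<b<\rho$. Let $\beta$ be continuous with range $[-1,1]$ and equal to $-1$ outside $(a,a')$. We assign a value $v$ to each type and each action $x'$ of the opponent.

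In $N_k$ with $k\ge1$, let $v$ be the point of the segment of $N_k$ that corresponds to
$$\max\big\{\Lambda_{b,\rho}(\tau),\ \min\{\Lambda_{-\rho,a}(\tau),\ d_{k-1}(x')\}\big\}.$$
In $N_0$, let it correspond to
$$\min\{\beta(\tau),\ 1-2\varphi(d_{m-1}(x'))\}\qquad\text{if }\tau\le a',$$
$$\max\big\{\Lambda_{w(b),b}(\tau),\ \min\{\Lambda_{a',w(a)}(\tau),\ G(d_{m-1}(x'))\}\big\}\qquad\text{if }\tau\ge a'.$$
A type outside the zones with $n$ zones to her left has $v=2n$. Then $v$ is jointly continuous in the type and $x'$.

The reward is $U(x,v)$ in sup zones and $U(m-x,m-v)$ in inf zones. Outside the zones, use continuously varying convex combinations of the two. There $v$ is constant and both rewards fall away from $x=v$ with slope at least one, so (8) still holds. The game has private values and is single-valued for attitudes in $\{0,1\}^2$.

**Step 4: No equilibrium.** Let $\sigma$ be an $\varepsilon$-equilibrium for any attitudes. Below, $\approx$ denotes uniform errors that tend to zero with $\varepsilon$ and $1/K$.

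Let $z_k$ be $d_k$ composed with the strategy of the player who owns $N_k$. By (8), outside $N_k$ we have $z_k\approx-1$ on the side of $\tau=-\rho$ and $z_k\approx1$ on the other side. Define the nondecreasing function
$$z(\tau)=\sup_{-\rho\le\tau'\le\tau}z_0(\tau').$$
Then $z\approx-1$ for $\tau\le a$ and $z\approx1$ for $\tau\ge b$. Since $N_1$ is a sup zone, $z_1\approx z$. Since $z$ is monotone, induction gives $z_k\approx z$ on $N_k$ for all $k\ge1$.

Put $y=1-2\sup_{[a,b]}\varphi\circ z$. Each type $\tau\le w(a)$ in $N_0$ sees all types $\tau'\ge a$ of $N_{m-1}$. Consequently,
$$z_0\approx\min\{\beta,y\}\ \text{ on }[-\rho,w(a)],\qquad z_0\circ w\approx G\circ z\ \text{ on }[a,b].$$
Taking running suprema gives (3) and (4), where $\lambda$ is the running maximum of $\beta$ and $\chi=1$. For large $K$ and small $\varepsilon$, this contradicts Lemma 2.

**Step 5: Genericity.** The derivative of the return map of a cycle is the product of the boundary slopes at its edges, with alternating exponents $\pm1$. If it differs from $1$, there is an attracting point, and this persists under small perturbations. If it equals $1$, we can change it by a small local perturbation that alters one slope and keeps the points of the cycle fixed. It remains to show that ovals with a cycle are dense.

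A small shear preserving the vertical direction has the effect of tilting the horizontal chords. This moves a lift $\tilde T$ of $T$ continuously and strictly monotonically at every point. In such a family the rotation number is continuous, and it is strictly monotone at irrational values [13, Section 11.1]. So an arbitrarily small shear gives a rational rotation number $p/q$.

Suppose there is still no cycle. Then all periodic points lie on the finite components containing tips. By (F3), $\tilde T^q-\mathrm{id}-p$ has isolated zeros and does not change sign. A further small shear in the appropriate direction makes it change sign. By the same reasoning, the new oval must have a cycle. ∎
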